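\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\F{\mathcal{F}}
\def\DiffM{\mathrm{Diff}(\mathcal{M})}
\def\Hs{H^{s,p}(\mathcal{M},\mathbb{R})}
\def\HsV{H^{s,p}(\mathcal{M},T\mathcal{M})}
\def\dist{\mathrm{dist}}
\def\Id{\mathrm{Id}}

\title{On Diffeomorphism-Equivariant Operators for Sobolev Fields:\\ Sharp Thresholds and the Role of Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how smooth the fields over a closed $d$-manifold $\M$ must be before a non-trivial operator can commute with all the diffeomorphisms of $\M$. For scalar fields in the Sobolev space $H^{s,p}$, $1<p<\infty$, we give a complete answer: all such continuous operators are point-wise if and only if $s<d/p$, or $s=d/p$ and $\M$ is the circle or the $2$-sphere. For vector fields, they are all scalar multiplications when $s<1+d/p$. This fails when $s>1+d/p$, and it fails at $s=1+d/p$ on every manifold which is not simply connected. The critical scalar case rests on a stability theorem of independent interest: persistent homology in degrees $1,\dots,d-2$ is continuous for the critical Sobolev norm, although this norm does not control the uniform norm.
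\end{abstract}

\section{Introduction}

A layer of a neural network over a manifold $\M$ takes a field $f$ and returns a field $Mf$. It respects a symmetry of $\M$ if transforming the input transforms the output in the same way. A common design alternates linear layers, adapted to one symmetry group, with non-linearities which respect every symmetry \cite{GDL}. Sergeant-Perthuis, Maier, Bruna and Oyallon \cite{SMBO} determined these universal non-linearities on $L^p$. A Lipschitz operator on scalar fields which commutes with the diffeomorphism group $\DiffM$ is point-wise, and a continuous one on vector fields is a scalar multiplication.

Their proof cuts fields with indicator functions, which is harmless in $L^p$. However, fields often come with derivatives, for instance as solutions of partial differential equations, and one then asks for continuity in a Sobolev norm. With enough derivatives the conclusion is false: the operator sending $f$ to the constant $\max f$ commutes with $\DiffM$ and is not point-wise. This leads to our question.

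\begin{center}
\emph{At which regularity does this rigidity end, and does the answer depend on the manifold?}
\end{center}

On $L^p$ the manifold plays no role. We find that it does at the critical exponent. In the following table, ``rigid'' means that the only continuous operators on $H^{s,p}$ commuting with $\DiffM$ are point-wise maps (scalar fields) or scalar multiplications (vector fields).

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $s_*$ & $s<s_*$ & $s=s_*$ & $s>s_*$\\
\midrule
scalar fields & $d/p$ & rigid & rigid if and only if $\M=S^1$ or $S^2$ & not rigid\\
vector fields & $1+d/p$ & rigid & not rigid if $\pi_1(\M)\neq1$ & not rigid\\
\bottomrule
\end{tabular}
\end{center}

Our first contribution is the complete scalar row. For example, on functions of finite Dirichlet energy, every continuous equivariant operator is point-wise on the sphere $S^2$, but not on the torus $T^2$. Our second contribution is the vector row, which is complete except for the critical exponent on simply connected manifolds. Our third contribution is a stability theorem for persistent homology in the critical Sobolev norm, which produces the non-point-wise critical operators.

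Sec.~\ref{setup} reviews earlier work and fixes the notations. The theorems are stated in Sec.~\ref{statements}, their ingredients are presented in Sec.~\ref{sketch}, and these are assembled in Sec.~\ref{conclusions}. The Appendix proves all the lemmata and propositions.

\section{Problem Setup}\label{setup}

\subsection{Related work and motivation}

\paragraph{Equivariant operators} The closest work is \cite{SMBO}, which treats $s=0$. We borrow from it the idea of localizing an operator by contracting a ball. Bruveris \cite{Bru} studies the differentiability of equivariant maps between Sobolev spaces, rather than their classification. Recent classifications for smaller groups concern differential operators: see \cite{BG} for isometries and \cite[A.13]{JMS} for affine maps.

\paragraph{Natural operators} Equivariant operators which are \emph{local} by assumption are the subject of a classical theory \cite{KMS}, and we use its normal form argument once locality is known. \v{C}ap and Slov\'ak \cite{CS} dispense with locality for multilinear operators on smooth sections. Here we assume neither locality nor any algebraic structure.

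\paragraph{Persistent homology} The barcode of a function is invariant under $\DiffM$ and stable for the uniform norm \cite{CEH,CDGO}. Buhovsky et al.\ \cite{Coarse} bound barcodes by $W^{k,p}$ norms under the assumption $k>d/p$, which makes the functions continuous. We work at the endpoint, where functions may be unbounded near every point. That some topology survives there is familiar from the degree of VMO maps \cite{BN}, and from the lower bound on the conformal capacity of linked curves, which goes back to Gehring. We know of no earlier stability theorem for barcodes in this norm. Our proof combines the ball merging of Jerrard and Sandier \cite{Jer,San} with point-wise estimates in the style of Mal\'y and Haj\l asz \cite{Mal,Haj}.

\subsection{Notations}

Throughout, $\M$ is a connected closed smooth manifold of dimension $d\geq1$, possibly non-orientable. We fix a Riemannian metric, with distance $\dist$ and measure $\omega$, and write $\B(x,r)$ for closed balls. Charts are onto $\R^d$, and a \emph{disc} is the closed unit ball of a chart. Compactly supported diffeomorphisms of a chart are extended to $\M$ by the identity.

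Let $1<p<\infty$ and $s\geq0$. We denote by $\Hs$ and $\HsV$ the Bessel potential spaces of scalar and vector fields. They coincide with $W^{s,p}$ when $s$ is an integer. Each $\phi\in\DiffM$ acts on them by the bounded operators
\[
L_\phi f=f\circ\phi,\qquad L_\phi X(x)=d\phi(x)^{-1}X(\phi(x)).
\]
An operator $M$ from one of these spaces to itself is \emph{equivariant} if $ML_\phi=L_\phi M$ for all $\phi$. It is \emph{point-wise} if $Mf=\rho(f)$ for some continuous $\rho:\R\to\R$. An \emph{invariant} is a real-valued map $I$ with $I\circ L_\phi=I$ for all $\phi$. Equalities between outputs of $M$ hold almost everywhere.

For a bounded, everywhere defined function $f$, let $V_k(f)_t=H_k(\{f<t\})$, in singular homology over a field. Inclusions give structure maps $V_k(f)_t\to V_k(f)_{t'}$ for $t\leq t'$. The \emph{interleaving distance} $\Delta_k(f,g)$ is the infimum of the $\epsilon$ for which there are linear maps $V_k(f)_t\to V_k(g)_{t+\epsilon}$ and $V_k(g)_t\to V_k(f)_{t+\epsilon}$ which commute with the structure maps and whose composites are structure maps. For Morse functions it is the bottleneck distance between the barcodes in degree $k$ \cite{CDGO}. For $0\neq\alpha\in H_k(\M)$, the \emph{min-max value} $c(\alpha,f)$ is the infimum of the $t$ such that $\alpha$ lies in the image of $V_k(f)_t$.

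We use the following standard facts. The first three can be found in \cite{BL,Tri}.
\begin{itemize}
\item[(F1)] Smooth fields are dense in $H^{s,p}$. For $1<s<2$, $\|f\|_{H^{s,p}}\leq C\|f\|_{W^{1,p}}^{2-s}\|f\|_{W^{2,p}}^{s-1}$.
\item[(F2)] $H^{s,p}$ embeds in $C^k$ if $s>k+d/p$. Elements of $H^{1+d/p,p}$ are log-Lipschitz. If $q>\max(p,d)$, then $H^{d/p,p}$ embeds in the Slobodeckij space $W^{d/q,q}$.
\item[(F3)] Let $0<s<m$ with $m$ an integer, and $\nu=\min(p,2)>1$. Then $(L^p,W^{m,p})_{s/m,\nu}=B^s_{p,\nu}$ embeds in $H^{s,p}$. By the $J$-method of interpolation and scaling, finite families of smooth $b_j$ supported in $\B(0,2)\subset\R^d$ therefore satisfy
\begin{equation}\label{bumps}
\Big\|\sum_{j\geq0}b_j(2^j\cdot)\Big\|_{H^{s,p}}\leq C\Big(\sum_{j\geq0}\big(2^{j(s-d/p)}\|b_j\|_{C^m}\big)^\nu\Big)^{1/\nu}.
\end{equation}
\item[(F4)] $H^{s,p}(\R^d)$ embeds in $L^p(\R;H^{s,p}(\R^{d-1}))$ \cite{Str}. Since $d/p>(d-1)/p$, this gives
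\[
\int_\R\sup_{x'}|F(x_1,x')|^p\,dx_1\leq C\|F\|^p_{H^{d/p,p}}\qquad\text{for }F\in C_c^\infty(\R^d).
\]
\item[(F5)] A germ of diffeomorphism $(\M,x)\to(\M,y)$ extends to an element of $\DiffM$, provided that it preserves the orientation when $\M$ is orientable \cite{Pal}.
\end{itemize}

\section{Main theorems}

\subsection{Theorem statements}\label{statements}

\begin{theorem}[Scalar case]\label{scalar}
The following are equivalent.
\begin{enumerate}
\item[(i)] Every continuous equivariant operator on $\Hs$ is point-wise.
\item[(ii)] Either $s<d/p$, or $s=d/p$ and $\M$ is diffeomorphic to $S^1$ or $S^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Vector case]\label{vector}
If $s<1+d/p$, every continuous equivariant operator on $\HsV$ has the form $MX=\lambda X$ with $\lambda\in\R$. There are continuous equivariant operators not of this form if $s>1+d/p$, and also if $s=1+d/p$ and $\M$ is not simply connected.
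\end{theorem}

\begin{theorem}[Critical stability of persistence]\label{persistence}
Let $f_n$ be smooth functions which converge in $H^{d/p,p}(\M,\R)$.
\begin{enumerate}
\item[(i)] If $1\leq k\leq d-2$, then $\Delta_k(f_n,f_m)\to0$ as $n,m\to\infty$.
\item[(ii)] If $1\leq k\leq d-1$ and $0\neq\alpha\in H_k(\M)$, then $c(\alpha,f_n)$ converges.
\end{enumerate}
Hence, in these degrees, $V_k$ and $c(\alpha,\cdot)$ extend continuously from smooth functions to $H^{d/p,p}(\M,\R)$, the former with values in the completion for the interleaving distance.
\end{theorem}

\begin{remark}
The rigidity statements only use that $M$ is continuous from $H^{s,p}$ to $L^1$. Allowing a layer to lose derivatives therefore creates no new example.
\end{remark}

\begin{remark}
The degrees in Theorem~\ref{persistence}(i) are optimal. Applied to two disjoint pits, or to two disjoint peaks, Lemma~\ref{erase} below gives functions tending to $0$ in $H^{d/p,p}$ with a fixed finite bar in degree $0$, or $d-1$. The exponent is optimal too: for $s<d/p$, shrinking a function supported in a chart sends it to $0$ and preserves its barcode.
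\end{remark}

\begin{remark}
Continuity at $0$ and homogeneity give $\Delta_k(f,0)\leq C\|f\|_{H^{d/p,p}}$ for smooth $f$ and $1\leq k\leq d-2$. So the critical norm bounds the lengths of the finite bars in these degrees, although it does not bound $\max f-\min f$.
\end{remark}

\subsection{Proof Sketch}\label{sketch}

In this subsection, $M$ is a continuous equivariant operator. We put $w=0$ for scalar fields and $w=1$ for vector fields, so that the critical exponent is $w+d/p$.

\paragraph{Below the critical exponent} We cannot cut a field along a sphere, but we can squeeze the whole ball into a point. If this is done at the right rate, the field converges in norm to a limit with one singular point.

\begin{lemma}[Collapsing a ball]\label{collapse}
Let $s<w+d/p$. There are diffeomorphisms $\psi_n$ of $\R^d$, $n\geq1$, supported in $\B(0,3)$, and a diffeomorphism $\psi:\R^d\setminus\{0\}\to\R^d\setminus\B(0,1)$, such that $\psi_n=\psi$ on $\{|x|\geq2^{-n}\}$ and, for every smooth field $f$,
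\[
\sum_n\|L_{\psi_{n+1}}f-L_{\psi_n}f\|_{H^{s,p}}<\infty.
\]
\end{lemma}

The limit does not depend on the values of $f$ inside the ball. Continuity of $M$ at this limit then gives:

\begin{proposition}[Locality]\label{local}
Let $s<w+d/p$. If two smooth fields $f,g$ agree on an open set $U$, then $Mf=Mg$ on $U$.
\end{proposition}

Normal forms identify a local operator on generic smooth fields. In the scalar case we then conclude with the next lemma, valid for every $s$.

\begin{lemma}[Morse functions suffice]\label{morse}
Suppose that for each $R>0$ there is a measurable $\rho_R$ such that $Mf=\rho_R(f)$ for all Morse functions $f$ with $|f|<R$. Then $M$ is point-wise.
\end{lemma}

\paragraph{Critical scalar fields} At $s=d/p$ the estimate of Lemma~\ref{collapse} is lost, but radial features can still be removed, by the classical logarithmic cutoff. A \emph{bump} on a disc $D$ is a smooth function which is supported in the interior of $D$, radial in the chart of $D$, and constant near the center.

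\begin{lemma}[Erasing a bump]\label{erase}
Let $s=d/p$ and let $u$ be a bump on $D$. There are $\phi_n\in\DiffM$, supported in $D$, with $u\circ\phi_n\to0$ in $H^{s,p}$. Consequently $M(f+u)=Mf$ outside $D$ for every smooth $f$ which is constant on $D$.
\end{lemma}

On $S^1$ and $S^2$, a slightly flattened Morse function is built from nested bumps, which can be erased one at a time.

\begin{proposition}[The two rigid spheres]\label{spheres}
If $s=d/p$ and $\M$ is $S^1$ or $S^2$, the hypothesis of Lemma~\ref{morse} holds.
\end{proposition}

In the opposite direction, we show that adding constants on balls is the only way in which the critical norm can hide large oscillations.

\begin{definition}
A pseudometric $\Delta$ on the bounded functions $\M\to\R$ is \emph{stable} if
\begin{enumerate}
\item[(S1)] $\Delta(f,g)\leq\sup|f-g|$, and
\item[(S2)] $\Delta(f,f+a1_D)=0$ whenever $a\in\R$ and $f$ is constant on a neighborhood of the disc $D$.
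\end{enumerate}
\end{definition}

\begin{lemma}[Examples]\label{examples}
$\Delta_k$ is stable for $1\leq k\leq d-2$. The pseudometric $|c(\alpha,f)-c(\alpha,g)|$ is stable if $\alpha\neq0$ has degree $1\leq k\leq d-1$.
\end{lemma}

\begin{proposition}[Key estimate]\label{key}
Let $d\geq2$, let $\Delta$ be stable, and let $f\in H^{d/p,p}(\M,\R)$. For every $\epsilon>0$ there is $\delta>0$ such that $\Delta(g,g')\leq\epsilon$ for all smooth $g,g'$ within distance $\delta$ of $f$ in $H^{d/p,p}$.
\end{proposition}

\paragraph{Critical vector fields} A field $X\in H^{1+d/p,p}$ need not be Lipschitz. By (F2) and Osgood's uniqueness theorem, it still has a unique flow $\Phi^X_t$. By uniqueness and the Arzel\`a--Ascoli theorem, $\Phi^X_t(x)$ is continuous in $(X,t,x)$. Away from the zeros of $X$, more is true.

\begin{lemma}[Differentiability of the flow]\label{flow}
Let $s=1+d/p$. The flow $\Phi^X$ is $C^1$ on $\R\times\{X\neq0\}$, and $d\Phi^X_t(x)$ is continuous in $(X,t,x)$ on the set where $X(x)\neq0$.
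\end{lemma}

Let $\mathcal P(X)$ be the set of pairs $(x,T)$, with $0<T\leq2$, such that $\Phi^X_T(x)=x$ and the loop $(\Phi^X_t(x))_{0\leq t\leq T}$ is not contractible. For such a pair, $X(x)$ is non-zero and is fixed by $d\Phi^X_T(x)$. Let $P^X_{x,T}$ be the induced map on $T_x\M/\R X(x)$, and set
\begin{equation}\label{floquet}
I(X)=\sup_{(x,T)\in\mathcal P(X)}(2-T)\,\big|\det(\Id-P^X_{x,T})\big|.
\end{equation}
Here $\sup\emptyset=0$, and the determinant is $1$ if $d=1$. Non-contractible orbits cannot shrink to a zero of the field, and this gives:

\begin{proposition}[A critical invariant]\label{invariant}
$I$ is a continuous invariant on $H^{1+d/p,p}(\M,T\M)$. It is non-constant if $\M$ is not simply connected.
\end{proposition}

\subsection{Conclusion of the proofs}\label{conclusions}

\begin{proof}[Proof of Theorem~\ref{persistence}]
Apply Proposition~\ref{key} to the pseudometrics of Lemma~\ref{examples}.
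\end{proof}

We record a consequence of (F5). Let $f,g$ be smooth functions with $f(x)=g(y)$, $df(x)\neq0$ and $dg(y)\neq0$, or smooth vector fields with $f(x)\neq0$ and $g(y)\neq0$. Then there is $\phi\in\DiffM$ with
\begin{equation}\label{germ}
\phi(x)=y,\qquad f=L_\phi g\ \text{ near }x.
\end{equation}
Indeed, both germs have the same normal form $x_1$, or $\partial_1$. If $d\geq2$, the orientation can be corrected by reflecting $x_2$. If $d=1$, every germ extends because the circle has a reflection.

Recall also that a measurable field equals its approximate limit at almost every point, and that approximate limits are transported by diffeomorphisms.

\begin{proof}[Proof of Theorem~\ref{scalar}]
Let $s<d/p$. By Proposition~\ref{local}, \eqref{germ} implies $Mf=L_\phi Mg$ near $x$. So the existence and the value of the approximate limit of $Mf$ at a regular point $x$ of $f$ depend only on the number $t=f(x)$. Call this value $\tilde\rho(t)$, with $\tilde\rho(t)=0$ if it does not exist. Then $Mf=\tilde\rho(f)$ on $\{df\neq0\}$ for every smooth $f$. Taking $f=x_1$ on a large box of a chart, Fubini's theorem shows that $\tilde\rho$ is measurable. By Lemma~\ref{morse}, $M$ is point-wise. If $s=d/p$ and $\M$ is $S^1$ or $S^2$, we use Proposition~\ref{spheres} and Lemma~\ref{morse}. Thus (ii) implies (i).

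Suppose that (ii) fails. It suffices to find a non-constant continuous invariant $I$, and to let $Mf$ be the constant function $I(f)$. Indeed, if a continuous $\rho$ makes $\rho(f)$ constant for every smooth $f$, then $\rho$ is constant, so this $M$ is not point-wise. If $s>d/p$, take $I(f)=\max f$. If $s=d/p$, we define $I$ on smooth functions and extend it by Theorem~\ref{persistence}. The extension is invariant because each $L_\phi$ is continuous.

If $\M$ is a surface other than $S^2$, pick $0\neq\alpha\in H_1(\M;\mathbb Z/2)$ and take $I=c(\alpha,\cdot)$. It sends each constant function to its value, so it is not constant.

If $d\geq3$, take $I(f)=\Delta_1(f,0)$, so that $I(0)=0$. Choose a smooth $f:\M\to[-1,0]$ whose sets $\{f<t\}$, $-1<t\leq0$, are concentric tubular neighborhoods of a circle. The map $V_1(f)_{-3/4}\to V_1(f)_{-1/4}$ is non-zero, so it does not factor through $V_1(0)_{-1/2}=0$. Hence $I(f)\geq1/4$.
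\end{proof}

\begin{proof}[Proof of Theorem~\ref{vector}]
Let $s<1+d/p$. By Proposition~\ref{local} and \eqref{germ}, for smooth $X$ the approximate limit $[MX](x)$ exists at every point where $X(x)\neq0$. Moreover,
\[
[MX](x)=d\phi(x)^{-1}[MY](\phi(x))\quad\text{whenever }X=L_\phi Y\text{ near }x.
\]
Take $Y=X$, coordinates centered at $x$ with $X=\partial_1$, and $\phi(x_1,x')=(x_1,2x')$ near $x$. We get $[MX](x)=\lambda X(x)$ for some $\lambda$. The same formula, with \eqref{germ}, shows that $\lambda$ depends neither on $X$ nor on $x$. Thus $MX=\lambda X$ for smooth fields with finitely many zeros, and these are dense.

For the other statements, we again need only a non-constant continuous invariant $I$. The operator $MX=I(X)X$ is then continuous and equivariant. If it were $\lambda\Id$, we would have $I=\lambda$ away from $0$, and hence everywhere. At $s=1+d/p$, Proposition~\ref{invariant} provides $I$. For $s>1+d/p$, the norm controls the $C^1$ norm, and we take
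\[
I(X)=\max\big(\{0\}\cup\{|\det DX(x)|:X(x)=0\}\big).
\]
This non-constant invariant is upper semicontinuous by compactness, and lower semicontinuous because non-degenerate zeros persist.
\end{proof}

\section{Remarks and conclusion}

On closed manifolds, the rigidity found in \cite{SMBO} holds for all $s<d/p$ on scalar fields and all $s<1+d/p$ on vector fields, and these exponents are sharp. At the critical exponents, non-local equivariant layers can already be built from cycles and periodic orbits, even though the norm does not yet control the value of a function, or the derivative of a vector field, at a point. We leave two questions open.

\paragraph{Simply connected manifolds} We do not know whether vector fields are rigid at $s=1+d/p$ when $\pi_1(\M)=1$, even for $H^2(S^2,TS^2)$. The invariant \eqref{floquet} vanishes there, and Lemma~\ref{collapse} is not available.

\paragraph{Describing all critical operators} When $s=d/p$ and $\M\neq S^1,S^2$, we construct non-point-wise operators but do not classify them. Lemma~\ref{erase} shows that all of them ignore distant bumps, which is a natural starting point.

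\appendix
\section{Technical Lemmata}

\subsection{Localization below the critical exponent}

\begin{proof}[Proof of Lemma~\ref{collapse}]
Increasing $s$ slightly, we may assume $s>0$. Fix an integer $m>s$ and $\kappa\in(0,1)$ with $s+(m+1)\kappa<w+d/p$. Choose smooth functions $h,\sigma,\tau$ on $(0,\infty)$ such that:
\begin{itemize}
\item $h'>0$, $h(r)=1+r^\kappa$ for $r\leq1$, and $h(r)=r$ for $r\geq3$;
\item $\sigma'\geq0$, $\sigma=0$ near $0$, and $\sigma=1$ on $[1,\infty)$;
\item $\tau'>0$, $\tau(r)=r$ near $0$, and $\tau(r)=r^\kappa$ on $[1,\infty)$.
\end{itemize}
With $\epsilon=2^{-n}$, put $h_n(r)=\sigma(r/\epsilon)+\epsilon^\kappa\tau(r/\epsilon)$ for $r\leq1$, and $h_n(r)=h(r)$ for $r\geq\epsilon$. The two formulas agree on $[\epsilon,1]$. Define $\psi(x)=h(|x|)x/|x|$ and $\psi_n(x)=h_n(|x|)x/|x|$. Since $h_n'>0$ and $\psi_n$ is linear near $0$, these maps are diffeomorphisms as stated.

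On $\B(0,2)$, the rescaled maps
\[
\Psi_n(y)=\psi_n(\epsilon y)=\big(\sigma(|y|)+\epsilon^\kappa\tau(|y|)\big)\frac y{|y|}
\]
are bounded in $C^{m+1}$, uniformly in $n$. The matrix $d\Psi_n$ is symmetric. Its eigenvalues $\sigma'+\epsilon^\kappa\tau'$ and $(\sigma+\epsilon^\kappa\tau)/|y|$ are at least $c\epsilon^\kappa$. Differentiating the inverse matrix gives $\|(d\Psi_n)^{-1}\|_{C^m}\leq C\epsilon^{-(m+1)\kappa}$.

Now $(L_{\psi_n}f)(\epsilon y)$ equals $f(\Psi_n(y))$ in the scalar case, and $\epsilon\,d\Psi_n(y)^{-1}f(\Psi_n(y))$ in the vector case. In both cases, its $C^m$ norm in $y\in\B(0,2)$ is at most $C\epsilon^{w-(m+1)\kappa}$. The difference $L_{\psi_{n+1}}f-L_{\psi_n}f$ is supported in $\B(0,2^{-n})$, where this estimate applies to both terms. By \eqref{bumps}, its norm is at most $C2^{n(s-d/p-w+(m+1)\kappa)}$, which is summable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{local}]
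Suppose first that $f=g$ outside a disc $D$, and apply Lemma~\ref{collapse} in its chart. The sequences $L_{\psi_n}f$ and $L_{\psi_n}g$ converge in $H^{s,p}$. They agree outside $\B(0,2^{-n})$, because $\psi$ takes its values outside $D$. So they have the same limit, and
\[
L_{\psi_n}(Mf-Mg)=ML_{\psi_n}f-ML_{\psi_n}g\longrightarrow0.
\]
Outside $\B(0,2^{-n})$ the left side is $L_\psi(Mf-Mg)$, which must therefore vanish. This means that $Mf=Mg$ outside $D$.

In general, let $K\subset U$ be compact. Cover the support of $f-g$ by the interiors of finitely many discs which miss $K$. With a partition of unity, we pass from $f$ to $g$ by finitely many smooth changes, each supported in one disc. None of them changes the output on $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{morse}]
For a constant $c$, the function $M(c)$ is fixed by $\DiffM$, so it is a constant $\rho(c)$. The function $\rho$ is continuous because $M$ is.

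Let $f$ be a Morse function, and note that $f_*\omega$ is absolutely continuous. For $|c|<R$ and $\epsilon\to0$, we have $\rho_R(c+\epsilon f)=M(c+\epsilon f)\to\rho(c)$ in measure. If $\rho_R$ is approximately continuous at $c$, the same functions tend in measure to $\rho_R(c)$. Hence $\rho_R=\rho$ almost everywhere on $(-R,R)$, and $Mf=\rho(f)$ for every Morse function. Morse functions are dense in $\Hs$, and we conclude by passing to subsequences which converge almost everywhere.
\end{proof}

\subsection{Critical rigidity on the circle and the 2-sphere}

\begin{proof}[Proof of Lemma~\ref{erase}]
In the chart of $D$, write $u(x)=U(t)$ with $t=\log_2(1/|x|)$. There are $0<a<b$ such that $U=0$ for $t\leq a$ and $U$ is constant for $t\geq b$. Choose an increasing diffeomorphism of the $t$-line which is the identity for $t\leq0$, equals $t/n$ on $[na,nb]$, and is a translation for large $t$. It defines a radial diffeomorphism $\phi_n$, supported in $D$ and linear near $0$, with $u\circ\phi_n=U(t/n)$.

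Take $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Then $u\circ\phi_n=\sum_{0\leq j\leq nb+1}b_j(2^j\cdot)$, where
\[
b_j(y)=\frac1n\int_{-\infty}^{\log_2(1/|y|)}\chi(t)\,U'\Big(\frac{t+j}n\Big)\,dt.
\]
Each $b_j$ vanishes for $|y|\geq2$, is constant for $|y|\leq1/2$, and satisfies $\|b_j\|_{C^m}\leq C/n$. By \eqref{bumps}, $\|u\circ\phi_n\|_{H^{d/p,p}}\leq Cn^{1/\nu-1}\to0$.

Finally, $L_{\phi_n}(f+u)=f+u\circ\phi_n\to f$, so $L_{\phi_n}M(f+u)\to Mf$. Outside $D$, the left side is $M(f+u)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{spheres}]
Let $z:S^d\to[-R,R]$ be $R$ times the height function of the round sphere. The function $Mz$ is fixed by the orthogonal maps which fix the poles, and their orbits are the level sets of $z$. So $Mz=\rho_R(z)$ for a measurable $\rho_R$.

\textbf{Step 1: bands.} Let $f$ be a Morse function with $|f|\leq R$, and let $[a,b]$, $a<b$, be an interval of regular values in its range. If $d=2$, a \emph{band} over $[a,b]$ is a component of $f^{-1}[a,b]$, which is an annulus. If $d=1$, it is a set $J\cap f^{-1}[a,b]$, where the arc $J$ is a component of $\{f\geq a\}$; it consists of two arcs at the ends of $J$.

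For each band $A$ there is $\psi_A\in\DiffM$ with
\[
\psi_A(A)=\{a\leq z\leq b\},\qquad f=z\circ\psi_A\ \text{ on }A.
\]
This is clear for $d=1$, and follows from the smooth Schoenflies theorem for $d=2$. In particular the complement of $A$ has two components, which we call its \emph{sides}.

Consider two distinct bands over equal or disjoint intervals. Each lies in a single side of the other. For $d=2$ this holds because bands are connected. For $d=1$, either the two arcs $J$ are disjoint, or one of them lies in a side of the other band, and the claim follows in both cases.

\textbf{Step 2: flattening.} Let $\Sigma\subset\R$ be finite, and let $\chi\in C_c^\infty(-3,3)$ equal $1$ on $[-2,2]$. Put
\[
f_\epsilon=f-\sum_{c\in\Sigma}(f-c)\,\chi\Big(\frac{f-c}\epsilon\Big).
\]
For small $\epsilon$, we have $f_\epsilon=c$ on $\{|f-c|\leq2\epsilon\}$. We claim that $f_\epsilon\to f$ in $H^{d/p,p}$. The derivatives of order $k\leq2$ of $f-f_\epsilon$ are $O(\epsilon^{1-k})$, and the measure of its support tends to $0$. This gives convergence in $W^{1,p}$, which suffices if $d/p\leq1$. Otherwise $d=2$ and $1<s=2/p<2$. By the Morse lemma the support then has measure $O(\epsilon|\log\epsilon|)$, and (F1) gives
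\[
\|f-f_\epsilon\|_{H^{s,p}}\leq C\epsilon^{1-s}(\epsilon|\log\epsilon|)^{1/p}=C\epsilon^{1-1/p}|\log\epsilon|^{1/p}\longrightarrow0.
\]

\textbf{Step 3: erasing all bands but one.} Fix a band $A_0$ of $f$ over $[a,b]$, and let $g=z\circ\psi_{A_0}$. Let $\Sigma$ consist of $a$, $b$ and the critical values of $f$ and $g$. Consider the bands of $f$ over the intervals $[c+\epsilon,c'-\epsilon]$ contained in its range, where $c<c'$ are consecutive in $\Sigma$. They form a finite disjoint family, and $df_\epsilon$ is supported in the union of their interiors. One of them is $A_\epsilon=A_0\cap f^{-1}[a+\epsilon,b-\epsilon]$.

For any other band $A$ of the family, let $D_A$ be the union of $A$ and its side not containing $A_\epsilon$. This is a disc, with chart given by $\psi_A$ and a stereographic projection. If another band $A'$ meets $D_A$, then $D_{A'}\subset D_A\setminus A$. Indeed, $A'\subset D_A\setminus A$ by Step 1, so the complement of $D_A\setminus A$ is a connected set which misses $A'$ and contains $A_\epsilon$.

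Hence a minimal disc $D_A$ meets no other band. On this disc, $f_\epsilon$ is a constant plus a bump. By Lemma~\ref{erase}, subtracting the bump does not change the output of $M$ on $A_\epsilon$. The new function equals $f_\epsilon$ on the remaining bands, and its differential is supported in them. So we can discard $A$ and repeat.

We end with the smooth function which equals $f_\epsilon$ on $A_\epsilon$ and is constant on each side of $A_\epsilon$. The same procedure applied to $g_\epsilon$ ends with the same function. Therefore $Mf_\epsilon=Mg_\epsilon$ on $A_\epsilon$. Letting $\epsilon\to0$, we obtain on $A_0$
\[
Mf=Mg=(Mz)\circ\psi_{A_0}=\rho_R(f).
\]
Countably many bands cover $\M$ up to a null set, so $Mf=\rho_R(f)$.
\end{proof}

\subsection{Stability in the critical norm}

\begin{proof}[Proof of Lemma~\ref{examples}]
(S1) follows from the inclusions between sublevel sets. For (S2), let $S=\{f<t\}$ and $S'=\{f+a1_D<t\}$. One of the two functions dominates the other, so one set contains the other, in a direction independent of $t$. If $S\neq S'$, there are two cases.

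In the first, $S'=S\sqcup D$ and $S$ misses a neighborhood of $D$. The inclusion is then an isomorphism on $H_k$ for $k\geq1$. In the second, $S'=S\setminus D$ and $S$ contains a neighborhood of $D$. By excision, $H_j(S,S')=0$ for $j\neq d$. The inclusion is then an isomorphism on $H_k$ for $k\leq d-2$, and is onto for $k=d-1$.

So the two persistence modules are isomorphic for $1\leq k\leq d-2$, and they have the same images in $H_k(\M)$ for $1\leq k\leq d-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
Fix $q>\max(p,d)$ and $\eta>0$. We prove that $\Delta(g,g')\leq C\eta$ for small $\delta$, where the constants $C$ depend only on $\M,p,q$. To a function $g$ we associate the measure
\[
\mu_g(E)=\int_E\int_\M\frac{|g(x)-g(y)|^q}{\dist(x,y)^{2d}}\,d\omega(y)\,d\omega(x).
\]
For each $E$, $\mu_g(E)^{1/q}$ is a seminorm in $g$, bounded by $C\|g\|_{H^{d/p,p}}$ thanks to (F2). The measure $\mu_f$ is finite and absolutely continuous. So we can fix $K>0$, and $r_0>0$ smaller than the injectivity radius, with the following property. For small $\delta$ and smooth $g,g'$ within $\delta$ of $f$, the measure $\mu=\mu_g+\mu_{g'}$ satisfies
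\begin{equation}\label{small}
\mu(\M)\leq K,\qquad\mu(\B(x,r_0))\leq\eta^q\quad\text{for all }x.
\end{equation}
Set $\lambda_k=5^{k+1}K/r_0$ for $k\geq0$. These numbers do not depend on $g,g',\delta$. Call a ball $B$ of radius $r(B)>0$ \emph{$\lambda$-heavy} if $\mu(B)\geq\lambda r(B)$. Call a point \emph{$\lambda$-light} if it is the center of no $\lambda$-heavy ball.

\textbf{Step 1: light points.} Write $g_B$ for the mean of $g$ on a ball $B$. Since $(\operatorname{diam}B)^d\leq C\omega(B)$, Jensen's inequality bounds the mean of $|g-g_B|$ on $B$ by $C\mu(B)^{1/q}$. Let $x,y$ be $\lambda$-light. Then
\begin{equation}\label{holder}
|g(x)-g_{\B(x,r)}|\leq C(\lambda r)^{1/q},\qquad|g(x)-g(y)|\leq C\big(\lambda\,\dist(x,y)\big)^{1/q}.
\end{equation}
The first bound follows by telescoping over the balls $\B(x,2^{-j}r)$. For the second, take $r=\dist(x,y)$ and compare the means on $\B(x,r)$ and $\B(y,r)$ with the mean on $\B(x,2r)$. The same bounds hold for $g'$.

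\textbf{Step 2: nested balls.} For each $k$ we construct a finite family $\F_k$ of disjoint closed balls such that:
\begin{enumerate}
\item[(a)] every member of $\F_k$ is $(\lambda_k/5)$-heavy;
\item[(b)] every $\lambda_k$-heavy ball lies in the interior of a member of $\F_k$.
\end{enumerate}
As $g,g'$ are smooth and $q>d$, the density of $\mu$ is bounded, so $\mu(\B(x,r))\leq\Lambda r^d$ for some $\Lambda>0$ depending on $g,g'$. The radii of $\lambda_k$-heavy balls therefore lie between $(\lambda_k/\Lambda)^{1/(d-1)}$ and $K/\lambda_k$. For large $k$ there are none, and we take $\F_k=\emptyset$.

Otherwise, choose disjoint $\lambda_k$-heavy balls $\B(x_i,r_i)$ one after another, each with radius more than half the supremum of the available radii. The process stops because the radii are bounded below. Every $\lambda_k$-heavy ball meets a chosen ball of more than half its radius, so it lies in the interior of some $\B(x_i,5r_i)$.

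Two intersecting balls of radii $r,r'$ are contained in a ball of radius $r+r'$, centered on a minimizing geodesic between their centers. Starting from the balls $\B(x_i,5r_i)$, merge in this way until the balls are disjoint. The resulting family satisfies (b). A member obtained from the set of indices $J$ has radius $5\sum_Jr_i$ and measure at least $\lambda_k\sum_Jr_i$, which is (a).

By (a) and \eqref{small}, each $B\in\F_k$ has radius at most $5K/\lambda_k\leq r_0$. So it is a disc, and
\begin{equation}\label{radius}
\lambda_kr(B)\leq5\mu(B)\leq5\eta^q.
\end{equation}
By (a) again, the members of $\F_{k+1}$ are $\lambda_k$-heavy. Thus \emph{each member of $\F_{k+1}$ lies in the interior of a member of $\F_k$}. Finally, by (b), a point which lies in the interior of no member of $\F_k$ is $\lambda_k$-light. For each $B\in\F_k$, pick $x_B\in\partial B$. This point is $\lambda_k$-light.

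\textbf{Step 3: approximation by constants on the balls.} Put $g_{-1}=g$. For $k\geq0$, let $g_k=g(x_B)$ on each $B\in\F_k$, and $g_k=g_{k-1}$ elsewhere. For $k\geq1$, the function $g_{k-1}$ is constant on a neighborhood of each member of $\F_k$. By repeated use of (S2), $\Delta(g_0,g_N)=0$ for all $N$.

Take $N$ with $\F_N=\emptyset$. We claim that $\sup|g-g_N|\leq C\eta$. If $x$ lies in none of the balls, then $g_N(x)=g(x)$. Otherwise, let $k$ be the largest index such that $x$ lies in some $B\in\F_k$. Both $x$ and $x_B$ are $\lambda_{k+1}$-light, so \eqref{holder} and \eqref{radius} give
\[
|g(x)-g_N(x)|=|g(x)-g(x_B)|\leq C\big(2\lambda_{k+1}r(B)\big)^{1/q}\leq C\eta.
\]
With (S1) we obtain $\Delta(g,g_0)\leq C\eta$. Using the same balls and points for $g'$, we also have $\Delta(g',g'_0)\leq C\eta$.

\textbf{Step 4: comparison outside the balls.} Let $r_1=\eta^q/\lambda_0$. At a $\lambda_0$-light point $x$, \eqref{holder} gives
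\[
|g(x)-g'(x)|\leq C\eta+\frac{\|g-g'\|_{L^1}}{\omega(\B(x,r_1))}.
\]
Since $r_1$ does not depend on $\delta$, the right side is at most $C\eta$ for small $\delta$. Every value of $g_0-g'_0$ is a value of $g-g'$ at such a point. So $\Delta(g_0,g'_0)\leq C\eta$ by (S1), and the triangle inequality finishes the proof.
\end{proof}

\subsection{Periodic orbits of critical vector fields}

\begin{proof}[Proof of Lemma~\ref{flow}]
By uniqueness, an orbit which starts outside the zeros of $X$ never meets them. Covering a compact orbit segment by finitely many neighborhoods and writing $\Phi_t=(\Phi_{t/N})^N$, we see that it suffices to treat short times, near a pair $(X_0,x_0)$ with $X_0(x_0)\neq0$.

Choose a chart in which the first component of $X_0(x_0)$ is positive. There are $c,\tau>0$, a compact box $Q$ in the chart, and a neighborhood $\mathcal U$ of $(X_0,x_0)$ such that, for $(X,x)\in\mathcal U$, we have $X^1\geq c$ on $Q$ and $\Phi^X_t(x)\in Q$ for $|t|\leq\tau$. After multiplying by a fixed cutoff equal to $1$ near $Q$, we regard $X$ as an element of $H^{1+d/p,p}(\R^d,\R^d)$.

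For $F\in C_c^\infty(\R^d)$, let $T_{X,x}F(t)=F(\Phi^X_t(x))$. Using the first coordinate as a parameter along the orbit, H\"older's inequality and (F4) give
\[
\|T_{X,x}F\|_{L^1(-\tau,\tau)}\leq C\|F\|_{H^{d/p,p}},
\]
uniformly on $\mathcal U$. So the operators $T_{X,x}$ extend to $H^{d/p,p}$ with a uniform bound. For smooth $F$, $T_{X,x}F$ is continuous in $(X,x)$. By density, $(X,x,F)\mapsto T_{X,x}F$ is jointly continuous. In particular, the matrix-valued function $A_{X,x}=T_{X,x}(DX)\in L^1(-\tau,\tau)$ depends continuously on $(X,x)$.

Let $J^X_t(x)$ be the solution of $J_t=\Id+\int_0^tA_{X,x}(t')J_{t'}\,dt'$. By Gr\"onwall's inequality, it is continuous in $(X,t,x)$. When $X$ is smooth, it equals $d\Phi^X_t(x)$. In general, take smooth fields $X_n\to X$. Then $\Phi^{X_n}_t\to\Phi^X_t$ and $d\Phi^{X_n}_t\to J^X_t$ locally uniformly, so $d\Phi^X_t=J^X_t$. The time derivative $X\circ\Phi^X_t$ is continuous as well.
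\end{proof}

\begin{proof}[Proof of Proposition~\ref{invariant}]
A diffeomorphism $\phi$ conjugates the flows of $X$ and $L_\phi X$. It preserves periods, contractibility and the conjugacy class of $P^X_{x,T}$, so $I$ is invariant. Below we use that uniformly close loops in $\M$ are freely homotopic.

\textbf{Step 1: upper semicontinuity.} Let $X_n\to X$ and $(x_n,T_n)\in\mathcal P(X_n)$. Along a subsequence, $(x_n,T_n)\to(x,T)$. The loops $t\mapsto\Phi^{X_n}_{tT_n}(x_n)$, $0\leq t\leq1$, converge uniformly to $t\mapsto\Phi^X_{tT}(x)$, which is therefore not contractible. In particular $T>0$, $X(x)\neq0$ and $(x,T)\in\mathcal P(X)$. By Lemma~\ref{flow}, the corresponding terms of \eqref{floquet} converge. With $X_n=X$, this shows that $I(X)$ is finite. In general it shows that $\limsup I(X_n)\leq I(X)$.

\textbf{Step 2: lower semicontinuity.} Let $(x,T)\in\mathcal P(X)$ give a positive term in \eqref{floquet}. In a chart centered at $x$, let $\Sigma$ be a hyperplane transverse to $X(x)$. For $Y$ near $X$ and $(y,t)\in\Sigma\times\R$ near $(x,T)$, put $G_Y(y,t)=\Phi^Y_t(y)-y$. By Lemma~\ref{flow}, $G_Y$ is $C^1$, and both $G_Y$ and its differential are continuous in $(Y,y,t)$. The differential of $G_X$ at $(x,T)$ is
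\[
(v,\theta)\longmapsto\big(d\Phi^X_T(x)-\Id\big)v+\theta X(x).
\]
It is invertible because $\Id-P^X_{x,T}$ is. By the implicit function theorem with a continuous parameter, $G_Y$ has a zero $(x_Y,T_Y)$ which tends to $(x,T)$ as $Y\to X$. For $Y$ near $X$ this zero belongs to $\mathcal P(Y)$, and its term in \eqref{floquet} tends to that of $(x,T)$. Hence $\liminf_{Y\to X}I(Y)\geq I(X)$.

\textbf{Step 3: $I$ is not constant.} Clearly $I(0)=0$. If $\M$ is not simply connected, a shortest non-contractible loop is a smooth embedded circle. It has a tubular neighborhood $(\R\times\R^{d-1})/\big((\theta+1,y)\sim(\theta,Oy)\big)$ with $O$ orthogonal. Let $X$ be a smooth field equal to $\partial_\theta-y\cdot\partial_y$ near the circle. The circle is an orbit of period $1$, and $I(X)\geq|\det(\Id-e^{-1}O)|>0$.
\end{proof}

\end{document}
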